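# Dwell Times for Switching Stepsize Strategies in SQP: Upper and Lower Bounds for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** An SQP method that switches between merit functions may lose global convergence. We determine how rarely it must switch when no common merit function is monitored. Suppose that every iteration with an arbitrary stepsize in $[0,1]$ is preceded by $N$ iterations of Armijo backtracking, with constant $c$, on the $l_\infty$ penalty function. The penalty parameter is fixed and dominates the multipliers, and the penalty function is bounded below. Let the eigenvalues of the Hessian approximations lie in $[\beta_1,\kappa\beta_1]$, and let $\Lambda\beta_1$ bound the curvature of the smooth pieces of the penalty function. For convex programs, with $\Lambda\ge2$ and $c\le 1/2$, the condition $N\ge\Lambda^{19\sqrt\kappa/c}$ ensures that the search directions tend to zero, whatever the dimension and without strong convexity. The exponent is optimal up to an absolute factor. For $c\le10^{-2}$, $\kappa\ge10^4$ and $\Lambda\ge2^{14}$ we construct a smooth strongly convex problem on which the method cycles with $N\ge\Lambda^{\sqrt\kappa/(2000c)}$, although all the other steps pass the Armijo test for the KKT residual. Without convexity no $N$ suffices.

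**Keywords:** Nonlinear Programming, SQP, Merit Functions, Switching Stepsize Strategies, Dwell Time, Lower Bounds

## 1 Introduction

The problem studied in this paper is

$$\text{minimize } f(\mathbf x)\quad\text{subject to } \mathbf g(\mathbf x)\le\mathbf 0, \tag{ICP}$$

with $f:\mathbb R^n\to\mathbb R$, $\mathbf g:\mathbb R^n\to\mathbb R^m$ and Lagrangian $\mathcal L(\mathbf x,\boldsymbol\mu)=f(\mathbf x)+\langle\boldsymbol\mu,\mathbf g(\mathbf x)\rangle$.

A line search on an exact penalty function makes Sequential Quadratic Programming (SQP) globally convergent [2, 3], but it may reject good unit steps [4]. Tzallas-Regas and Rustem [1] therefore switch among three stepsize strategies, based on the $l_\infty$ penalty function, the $l_2$ penalty function and the squared KKT residual. They observe that convergence results for the separate strategies apply only if the switching eventually stops. For the general case they require, in addition, that the $l_2$ function decreases at every iteration. This safeguard cannot always be met (Section 3.2). We ask whether it can be replaced by a limit on the frequency of switching.

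Changing the merit function is known to be dangerous. Chamberlain [5] found cycles caused by changing penalty parameters, and Ascher and Osborne [6] found one caused by a changing residual norm. The usual remedies keep control of one fixed function. The spacer step theorem [7] assumes that the inserted steps never increase it. The watchdog technique [8] allows increases, but returns to a stored point if they are not recovered. Berahas, Bollapragada and Shi [9] relax the line search for short steps and reduce the threshold as the relaxation is used.

The theory of switched systems offers another remedy, a minimum *dwell time* between switches [10]. Its standard argument divides the logarithm of the growth caused by a switch by the rate of contraction between switches. In optimization this gives a dwell time that grows with the condition number of the problem, and gives nothing for a problem that is merely convex. Grimmer [11] and Altschuler and Parrilo [12] showed that the gradient method tolerates occasional long steps on convex functions. Their results concern a fixed metric and prescribed stepsizes. We know of no earlier dwell time bound for variable metric line searches on general convex programs, and of no corresponding lower bound.

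Let $N_*$ be the least dwell time that guarantees convergence on all convex programs with given parameters $\Lambda,\kappa,c$, which are defined in Sections 2–4. Our main result is that, for $c\le10^{-2}$, $\kappa\ge10^4$ and $\Lambda\ge2^{14}$,

$$\Lambda^{\sqrt\kappa/(2000c)}<N_*\le\left\lceil\Lambda^{19\sqrt\kappa/c}\right\rceil. \tag{1}$$

So on convex programs the safeguard can be dropped, with a dwell time that involves neither the dimension nor a modulus of strong convexity. The cost is exponential in $\sqrt\kappa/c$, and this cannot be avoided. For the Armijo constant $c=10^{-4}$ used in [1] and $\kappa=10^4$, the lower bound is $\Lambda^{500}$.

Both bounds come from the behaviour of the last iterate. After $N$ Armijo steps on a convex program, the smallest predicted reduction encountered is $O(1/N)$. We show that the worst case of the *last* one decays only as $N^{-\Theta(c/\sqrt\kappa)}$. The upper bound compares earlier iterates with a point near the last one, an idea used for subgradient methods in [13, 14].

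Sections 2–4 describe the framework, the strategies and the algorithm. Section 5 proves the upper bound. Section 6 proves the lower bound, extends it to exact Hessians, and treats nonconvex problems.

Subscript $k$ denotes iterations, $\|\cdot\|$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is the dot product. Iteration subscripts are dropped when a single step is discussed.

## 2 Algorithmic Framework

At $\mathbf x_k$ the search direction solves

$$\underset{\mathbf d}{\text{minimize}}\ \langle\mathbf d,\nabla f(\mathbf x_k)\rangle+\tfrac12\langle\mathbf d,\mathbf B_k\mathbf d\rangle\quad\text{subject to } \mathbf g(\mathbf x_k)+\nabla\mathbf g(\mathbf x_k)^T\mathbf d\le\mathbf 0, \tag{QPS}$$

and $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$. A KKT pair $(\mathbf d_k,\boldsymbol\mu_{k+1})$ of (QPS) is feasible, has $\boldsymbol\mu_{k+1}\ge\mathbf 0$, and satisfies

$$\nabla\mathcal L(\mathbf x_k,\boldsymbol\mu_{k+1})=-\mathbf B_k\mathbf d_k,\qquad\langle\boldsymbol\mu_{k+1},\mathbf g(\mathbf x_k)+\nabla\mathbf g(\mathbf x_k)^T\mathbf d_k\rangle=0. \tag{2}$$

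For a fixed $\sigma>0$ let

$$P(\mathbf x)=\max\{0,g^1(\mathbf x),\dots,g^m(\mathbf x)\},\qquad\Phi(\mathbf x)=f(\mathbf x)+\sigma P(\mathbf x).$$

We use the following assumptions, in which $\kappa\ge1$ and $\Lambda\ge2$.

**(B1)** The matrices $\mathbf B_k$ are symmetric, with eigenvalues in $[\beta_1,\kappa\beta_1]$, where $\beta_1>0$.

**(A1)** The gradients $\nabla f$ and $\nabla g^i$ are Lipschitz continuous with constants $L_f$ and $L_g$, and $L_f+\sigma L_g\le\Lambda\beta_1$.

**(A2)** Every (QPS) has a KKT pair with $\sum_i\mu^i_{k+1}\le\sigma$, and $\Phi$ is bounded below.

**(A3)** The functions $f$ and $g^i$ are convex.

## 3 Stepsize Strategies

### 3.1 The $l_\infty$ Merit Function

By (2), the predicted reduction of $\Phi$ is

$$\Delta_k=\sigma P(\mathbf x_k)-\langle\mathbf d_k,\nabla f(\mathbf x_k)\rangle=\langle\mathbf d_k,\mathbf B_k\mathbf d_k\rangle+\phi_k,\qquad\phi_k=\sigma P(\mathbf x_k)-\langle\boldsymbol\mu_{k+1},\mathbf g(\mathbf x_k)\rangle. \tag{3}$$

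Assumption A2 gives $\phi_k\ge0$. Fix $c\in(0,1/2]$. A *penalty iteration* takes the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Phi(\mathbf x_k+\alpha\mathbf d_k)\le\Phi(\mathbf x_k)-c\alpha\Delta_k. \tag{4}$$

This is the standard rule. The version in [1] resets $\sigma$ at each use and omits the quadratic term of (3). Our upper bound is for (4). Throughout we write

$$\gamma=c/\sqrt\kappa .$$

### 3.2 The $l_2$ Merit Function

The second strategy of [1] uses $\Phi_2=f+\|[\sigma\mathbf g+\boldsymbol\pi]^+\|^2/(2\sigma)$. The shift $\boldsymbol\pi$ is reset so as to cancel the satisfied constraints. The safeguard [1, (25b)] demands that $\Phi_2$ decreases at every iteration.

To see that this can fail, minimize $x$ subject to $-x\le0$, from $x_0=-\eta$ with $B_0=1$ and small $\eta>0$. Then $d_0=\eta$ and $\pi=0$. The algorithm of [1] selects the KKT residual and leaves its penalty parameter $\sigma$ unchanged. On $[-\eta,0]$ we have $\Phi_2(x)=x+\sigma x^2/2$, which is strictly increasing when $\eta<1/\sigma$. Hence no $\alpha\in(0,1]$ satisfies the safeguard.

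### 3.3 The Squared KKT Residual

The third strategy of [1] backtracks on the squared KKT residual. We need its explicit form only for the examples of Section 6, in which $\mathbf g\equiv-1$ and all multipliers vanish. There it takes the first $\alpha\in\{1,\frac12,\dots\}$ such that

$$\|\nabla f(\mathbf x_k+\alpha\mathbf d_k)\|^2\le(1-2c_3\alpha)\|\nabla f(\mathbf x_k)\|^2. \tag{5}$$

We call this a *residual iteration*, and fix $c_3\in(0,1/4]$. In these examples $\Phi=\Phi_2=f$, so (4) is also the Armijo test of the $l_2$ strategy.

## 4 Algorithm Formulation

**Algorithm A** (switching with dwell time $N$). For $k=0,1,\dots$:

1. Choose $\mathbf B_k$ and obtain a KKT pair $(\mathbf d_k,\boldsymbol\mu_{k+1})$ of (QPS).
2. If the last $N$ iterations were all penalty iterations, either perform a penalty iteration or perform a *free iteration*, with any $\alpha_k\in[0,1]$.
3. Otherwise, and in particular if $k<N$, perform a penalty iteration.

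A free iteration may use the $l_2$ strategy, the KKT residual, or the unit step with no test. Its effect on $\Phi$ is never checked, and no step is ever undone.

We define $N_*=N_*(\Lambda,\kappa,c)$ as the least $N$ such that $\mathbf d_k\to\mathbf 0$ in every run of Algorithm A that satisfies B1 and A1–A3, in every dimension.

## 5 Global Convergence

In this section B1 and A1–A3 hold. Dividing $f$, $\sigma$, $\mathbf B_k$ and the multipliers by $\beta_1$, we may take $\beta_1=1$. Then (3) gives

$$\|\mathbf d_k\|^2\le\Delta_k,\qquad\|\mathbf B_k\mathbf d_k\|^2\le\kappa\Delta_k,\qquad\phi_k\le\Delta_k. \tag{6}$$

### 5.1 The $l_\infty$ Merit Function

The first two lemmas are standard estimates.

**Lemma 5.1** *For $\alpha\in[0,1]$,*

$$\Phi(\mathbf x_k+\alpha\mathbf d_k)\le\Phi(\mathbf x_k)-\alpha(1-\Lambda\alpha/2)\Delta_k. \tag{7}$$

*Hence a penalty iteration has $\alpha_k\ge1/(2\Lambda)$, and a free iteration increases $\Phi$ by at most $\Lambda\Delta_k/2$.*

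**Proof:** Feasibility for (QPS) and A1 give $P(\mathbf x+\alpha\mathbf d)\le(1-\alpha)P(\mathbf x)+L_g\alpha^2\|\mathbf d\|^2/2$. Multiply by $\sigma$, add the corresponding Taylor bound for $f$, and use (6) to obtain (7). In particular (4) holds for all $\alpha\le1/\Lambda$. □

**Lemma 5.2** *For every $\hat{\mathbf x}\in\mathbb R^n$,*

$$\Phi(\mathbf x_k)-\Phi(\hat{\mathbf x})\le\Delta_k+\sqrt{\kappa\Delta_k}\,\|\hat{\mathbf x}-\mathbf x_k\|.$$

**Proof:** By A2, the convexity of $\mathcal L(\cdot,\boldsymbol\mu_{k+1})$ and (2),

$$\Phi(\hat{\mathbf x})\ge\mathcal L(\hat{\mathbf x},\boldsymbol\mu_{k+1})\ge\Phi(\mathbf x_k)-\phi_k-\langle\mathbf B_k\mathbf d_k,\hat{\mathbf x}-\mathbf x_k\rangle.$$

Now apply (6). □

The next lemma is the main step. It shows that a long sequence of penalty iterations can end with a large predicted reduction only if it has achieved a much larger actual one.

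**Lemma 5.3** *Let iterations $0,\dots,N-1$ be penalty iterations, where $N\ge1$, and let $\Delta_N>0$. Put $\hat{\mathbf x}=\mathbf x_N+\mathbf d_N/\Lambda$ and $S_i=\Phi(\mathbf x_i)-\Phi(\hat{\mathbf x})$. Then*

$$S_N\ge\frac{\Delta_N}{2\Lambda},\qquad\frac{S_0}{S_N}\ge\frac12\left(\frac N{\Lambda^2}\right)^{\gamma/4}.$$

**Proof:** The first inequality is (7) with $\alpha=1/\Lambda$. For $i<N$, (4) and Lemma 5.1 give

$$S_i-S_{i+1}\ge c\alpha_i\Delta_i\ge\frac{c\Delta_i}{2\Lambda}. \tag{8}$$

Let $K=S_0/S_N\ge1$ and $R=(2\Lambda S_0/c)^{1/2}$. Then $\sqrt{\Delta_i}\le R$ for all $i\le N$. Define

$$\delta_i=\alpha_i\sqrt{\Delta_i}\le R,\qquad\ell_i=2R+\sum_{l=i}^{N-1}\delta_l.$$

By (6) we have $\|\hat{\mathbf x}-\mathbf x_i\|\le\ell_i-R$. Lemma 5.2 and $\Delta_i\le R\sqrt{\Delta_i}$ then yield

$$S_i\le\sqrt{\kappa\Delta_i}\;\ell_i. \tag{9}$$

Divide the first inequality of (8) by (9). Since $\ell_i\le\frac32\ell_{i+1}$, we obtain

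$$\ln\frac{S_i}{S_{i+1}}\ge\frac{S_i-S_{i+1}}{S_i}\ge\gamma\frac{\delta_i}{\ell_i}\ge\frac{2\gamma}3\,\frac{\delta_i}{\ell_{i+1}}\ge\frac{2\gamma}3\ln\frac{\ell_i}{\ell_{i+1}}.$$

Summing over $i$ gives $\ell_0\le2RK^{3/(2\gamma)}$.

By (9) again, $\Delta_i\ge S_N^2/(\kappa\ell_0^2)$ for every $i<N$. Summing (8), and using $\gamma\le1/2$, we conclude that

$$N\le\frac{2\Lambda\kappa\ell_0^2S_0}{cS_N^2}\le\frac{16\Lambda^2}{\gamma^2}K^{2+3/\gamma}\le\frac{16\Lambda^2}{\gamma^2}K^{4/\gamma}.$$

Thus $K\ge(\gamma/4)^{\gamma/2}(N/\Lambda^2)^{\gamma/4}$. Finally $(\gamma/4)^{\gamma/2}\ge8^{-1/4}>1/2$ on $(0,1/2]$. □

**Corollary 5.1 (Last iterate)** *After $N\ge1$ penalty iterations from $\mathbf x_0$,*

$$\Delta_N\le4\Lambda\,(\Lambda^2/N)^{\gamma/4}\,\big(\Phi(\mathbf x_0)-\inf\Phi\big).$$

### 5.2 Overall Algorithm

**Theorem 5.1 (Upper bound)** *Let B1 and A1–A3 hold, with $\Lambda\ge2$ and $c\le1/2$. If $N\ge\Lambda^{19\sqrt\kappa/c}$, then every run of Algorithm A satisfies*

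$$\sum_{k=0}^\infty\Delta_k\le\frac{5\Lambda}c\big(\Phi(\mathbf x_0)-\inf\Phi\big).$$

*In particular $\mathbf d_k\to\mathbf 0$, and every accumulation point of $\{\mathbf x_k\}$ solves (ICP).*

**Proof:** Consider a free iteration $k$, and let $\Omega$ be the decrease of $\Phi$ over the preceding $N$ iterations. If $\Delta_k>0$, apply Lemma 5.3 to those iterations. Since $\gamma\le1/2$ and $\Lambda\ge2$,

$$S_0/S_N\ge\tfrac12\Lambda^{19/4-\gamma/2}\ge\tfrac12\Lambda^{9/2}\ge2\Lambda^2+1.$$

Therefore $\Omega=S_0-S_N\ge2\Lambda^2S_N\ge\Lambda\Delta_k$. The inequality $\Omega\ge\Lambda\Delta_k$ also holds if $\Delta_k=0$. By Lemma 5.1, the free iteration increases $\Phi$ by at most $\Omega/2$.

Different free iterations are preceded by disjoint blocks. Hence the total decrease over all penalty iterations is at most $2(\Phi(\mathbf x_0)-\inf\Phi)$. The sum of $\Delta_k$ over the penalty iterations is at most $2\Lambda/c$ times this total. The sum over the free iterations is at most $1/\Lambda$ times it. This proves the bound, and (6) gives $\mathbf d_k\to\mathbf 0$.

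The multipliers are bounded, so we may pass to the limit in the KKT conditions of (QPS). Every accumulation point is thus a KKT point of (ICP), and by A3 it is a solution. □

## 6 Failure of Convergence

All examples have $\mathbf g\equiv-1$. Thus $\Phi=f$, $\mathbf d_k=-\mathbf B_k^{-1}\nabla f(\mathbf x_k)$ and $\Delta_k=-\langle\nabla f(\mathbf x_k),\mathbf d_k\rangle$. In Sections 6.1 and 6.2 we assume

$$c\le10^{-2},\qquad\kappa\ge10^4,\qquad\Lambda\ge2^{14}, \tag{10}$$

and normalize $L_f=1$ and $\beta_1=1/\Lambda$.

The construction moves the value of $f$ through coordinates of smaller and smaller curvature, and then back. This takes very many iterations. Meanwhile one stiff coordinate changes sign at every step, so that each step only just passes (4) and little of $f$ is lost. A single residual iteration then restores the loss.

### 6.1 The Penalty Iterations

We first describe steps that B1 allows.

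**Lemma 6.1** *Let $\mathbf v=\nabla f(\mathbf x)\neq\mathbf 0$, $\alpha\in(0,1]$ and $h=\alpha\Lambda$. If*

$$\|\mathbf s\|^2/h+h\|\mathbf v\|^2/\kappa\le-\langle\mathbf v,\mathbf s\rangle, \tag{11}$$

*then $\mathbf s=-\alpha\mathbf B^{-1}\mathbf v$ for some $\mathbf B$ satisfying B1.*

**Proof:** Let $a=h(1+1/\kappa)/2$ and $b=h(1-1/\kappa)/2$. By (11),

$$\|\mathbf s+a\mathbf v\|^2\le(a^2-h^2/\kappa)\|\mathbf v\|^2=b^2\|\mathbf v\|^2.$$

Hence $-(\mathbf s+a\mathbf v)=\mathbf Q\mathbf v$ for a symmetric $\mathbf Q$ with $\|\mathbf Q\|\le b$, namely a multiple of the identity or of a reflection. The eigenvalues of $a\mathbf I+\mathbf Q$ lie in $[h/\kappa,h]$. Take $\mathbf B=\alpha(a\mathbf I+\mathbf Q)^{-1}$. □

For an integer $J\ge1$ write $\mathbf x=(\mathbf u,y)=(u_0,\dots,u_J,y)$, and let $\mathbf e_0,\dots,\mathbf e_J,\mathbf e_y$ be the coordinate vectors. Consider

$$q(\mathbf x)=\tfrac12\langle\mathbf x,\mathbf W\mathbf x\rangle=\tfrac12\sum_{j=0}^J2^{-j}u_j^2+\tfrac12y^2.$$

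Put $T=40/\kappa\le0.004$ and $M=\lceil\sqrt\kappa\rceil$, so that $100\le M\le1.01\sqrt\kappa$. For $t\in[j,j+1]\subset[0,J]$ and $\rho>0$ define

$$\mathbf e(t)=\cos\tfrac{\pi(t-j)}2\,\mathbf e_j+\sin\tfrac{\pi(t-j)}2\,\mathbf e_{j+1},\qquad\tau(t)=(T2^{-t})^{1/2},$$

$$\mathbf x^\pm(t,\rho)=\rho\,\mathbf W^{-1/2}\Big(\sqrt{1-\tau(t)^2}\;\mathbf e(t)\pm\tau(t)\,\mathbf e_y\Big).$$

Note that $q(\mathbf x^\pm(t,\rho))=\rho^2/2$. A *move in stage $j$* is a step from $\mathbf x^\pm(t,\rho)$ to $\mathbf x^\mp(t',\rho')$, where

$$t,t'\in[j,j+1],\qquad|t-t'|=2^{-j}/M,\qquad\rho'^2=\big(1-8c\,\tau(t)^2\big)\rho^2.$$

Let $\alpha_*$ be the power of $1/2$ for which $8\le\alpha_*\Lambda<16$.

**Lemma 6.2** *Let $\mathbf x\to\mathbf x+\mathbf s$ be a move, with $\mathbf s=(\mathbf s_u,s_y)$. Then $\|\mathbf s_u\|\le\rho\tau(t)$. Moreover, for the objective $q$ there is a matrix $\mathbf B$ satisfying B1 such that $\mathbf s=\alpha_*\mathbf d$, the stepsize $\alpha_*$ satisfies (4), and $q(\mathbf x+2\mathbf s)>q(\mathbf x)$.*

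**Proof:** By homogeneity let $\rho=1$. Write $\tau=\tau(t)$ and $\tau'=\tau(t')$, and note that

$$T2^{-j-1}\le\tau^2\le T2^{-j}. \tag{12}$$

We have $|s_y|=\tau+\rho'\tau'$, with $2^{-1/200}\le\tau'/\tau\le2^{1/200}$ and $0.999\le\rho'\le1$. Hence

$$1.9\tau\le|s_y|\le2.1\tau.$$

The $\mathbf u$-part of $\mathbf W^{1/2}\mathbf s$ has norm at most

$$(1-\rho')+|\tau^2-\tau'^2|+\tfrac\pi2|t-t'|\le8c\tau^2+2^{1-j}/M.$$

It involves only the coordinates $j$ and $j+1$. Therefore, by (12) and $M\sqrt T\ge\sqrt{40}$,

$$\|\mathbf s_u\|\le2^{(j+1)/2}\big(8c\tau^2+2^{1-j}/M\big)\le\big(8c\sqrt{2T}+4/\sqrt{40}\big)\tau\le\tau.$$

It follows that $\|\mathbf s\|^2\le5.41\tau^2$, and that $D=\frac12\langle\mathbf s,\mathbf W\mathbf s\rangle$ lies in $[1.8\tau^2,3\tau^2]$.

Let $\mathbf v=\mathbf W\mathbf x$ and $p=-\langle\mathbf v,\mathbf s\rangle$. By construction $q(\mathbf x)-q(\mathbf x+\mathbf s)=4c\tau^2$. Since $q$ is quadratic,

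$$p=D+4c\tau^2\in[1.8\tau^2,4\tau^2].$$

By (12) we also have $\|\mathbf v\|^2\le2^{-j}+\tau^2\le2.02\tau^2/T=0.0505\kappa\tau^2$. With $h=\alpha_*\Lambda\in[8,16)$ this gives

$$\|\mathbf s\|^2/h+h\|\mathbf v\|^2/\kappa\le(0.68+0.81)\tau^2\le p.$$

Lemma 6.1 now provides $\mathbf B$, and $\alpha_*\Delta=p$. The decrease $4c\tau^2$ is at least $cp$, so (4) holds. Finally,

$$q(\mathbf x+2\mathbf s)-q(\mathbf x)=4D-2p=2D-8c\tau^2>0.\qquad\square$$

For a convex objective, the stepsizes satisfying (4) form an interval containing $0$. Backtracking therefore rejects $1,\frac12,\dots,2\alpha_*$ and accepts $\alpha_*$. So every move is a penalty iteration.

**Lemma 6.3** *Traversing stage $j$, in either direction, takes $M2^j$ moves and divides $\rho^2$ by at most $e^{330\gamma}$.*

**Proof:** By (12), each move decreases $\ln\rho^2$ by at most $8.01cT2^{-j}$. The total is at most $8.01cTM\le8.01\cdot40\cdot1.01\,\gamma<330\gamma$. □

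This already shows that the exponent in Corollary 5.1 has the right order.

**Corollary 6.1** *Let (10) hold, and let $N=M(2^J-1)$ with $J\ge1$. On the strongly convex quadratic $q$ there are $N$ penalty iterations after which*

$$\Delta_N\ge2\Lambda N^{-480\gamma}\big(\Phi(\mathbf x_0)-\inf\Phi\big)>0.$$

**Proof:** Move from $t=J$ to $t=0$, scaled so as to end with $\rho=1$. Then $\|\nabla q(\mathbf x_N)\|=1$, and $\mathbf B_N=\mathbf I/\Lambda$ gives $\Delta_N=\Lambda$. Since $2^J\le N$, we have $2q(\mathbf x_0)\le e^{330\gamma J}\le N^{480\gamma}$. □

### 6.2 The Cycle

**Theorem 6.1 (Lower bound)** *Let (10) hold. There are a strongly convex $C^\infty$ objective in at most $2+\ln\Lambda/(660\gamma)$ variables and a periodic run of Algorithm A, satisfying B1 and A1–A3, with dwell time*

$$N\ge\Lambda^{\sqrt\kappa/(2000c)}.$$

*Every free iteration of the run is a residual iteration, and $\|\mathbf d_k\|$ is bounded away from zero.*

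**Proof:** Let

$$J=\left\lfloor\frac{\ln(\Lambda/128)}{660\gamma}\right\rfloor,\qquad j_*=\lceil\log_2\Lambda\rceil.$$

From $\Lambda\ge2^{14}$ we get $J+1\ge\ln\Lambda/(1320\gamma)$. Since $\gamma\le10^{-4}$, it follows that

$$J\ge j_*+5,\qquad2^{J+1}\ge\Lambda^{1/(2000\gamma)}. \tag{13}$$

*The objective.* Let $\psi(r)=r^2/2$ for $r\ge-1/4$. Extend it to a $C^\infty$ function with $2^{-J}\le\psi''\le1$ everywhere and $\psi''=2^{-J}$ on $(-\infty,-3/8]$. Since $2^{-J}\Lambda\le1/32$,

$$-\tfrac12\le\psi'(r)\le-\tfrac14\qquad\text{for }-\Lambda\le r\le-\tfrac14. \tag{14}$$

Let $f$ be $q$ with the term $u_0^2/2$ replaced by $\psi(u_0)$. Then $f$ is strongly convex, $L_f=1$, and $f=q$ wherever $u_0\ge-1/4$.

*The moves.* Take the moves that lead from $t=j_*$ to $t=J$ and then back to $t=0$. Scale them so that the final value of $\rho$ is $1$. Call the first point $\mathbf x^s$ and the last point $\mathbf x^e$. At most $2J$ stages are traversed, so by Lemma 6.3 the initial value satisfies $\rho^2\le e^{660\gamma J}\le\Lambda/128$. Since $\Lambda\le2^{j_*}<2\Lambda$, we obtain

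$$\mathbf x^s=A\,\mathbf e_{j_*}+y_s\mathbf e_y,\qquad0<A\le\Lambda/8,\qquad y_s^2\le T,$$

$$\mathbf x^e=\sqrt{1-T}\,\mathbf e_0+y_e\mathbf e_y,\qquad y_e^2=T,\qquad\|\nabla f(\mathbf x^e)\|=1.$$

Outside stage $0$ we have $u_0=0$. Stage $0$ is traversed last, with $\rho\le1.1$ and $u_0\ge0$. There Lemma 6.2 shows that the trial points $\mathbf x+2\mathbf s$ have $u_0\ge-1.1\sqrt T>-1/4$. Hence $f=q$ near all the points used in Lemma 6.2, and every move is a penalty iteration for $f$.

*The residual iteration.* From $\mathbf x^e$ take the step

$$\mathbf s=-(\Lambda/8)\,\mathbf e_0+A\,\mathbf e_{j_*},$$

and call the new point $\mathbf x^r$. With $h=\Lambda$, the left side of (11) is at most $\Lambda/32+\Lambda/\kappa$, and the right side is at least $0.99\Lambda/8$. So $\mathbf s$ is a full SQP step for some matrix satisfying B1. By (14),

$$\|\nabla f(\mathbf x^r)\|^2\le\tfrac14+(2^{-j_*}A)^2+T\le\tfrac14+\tfrac1{64}+T<\tfrac12.$$

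Thus (5) accepts $\alpha=1$.

*The return.* Let $a=\Lambda/8-\sqrt{1-T}\in[\Lambda/9,\Lambda/8]$. The step from $\mathbf x^r$ to $\mathbf x^s$ is $\mathbf s=a\mathbf e_0+(y_s-y_e)\mathbf e_y$. Since $|y_s|\le|y_e|$, (14) gives

$$p=-\langle\nabla f(\mathbf x^r),\mathbf s\rangle=|\psi'(-a)|\,a+y_e(y_e-y_s)\in[a/4,\,a].$$

With $h=\Lambda$, the left side of (11) is at most

$$(a^2+4T)/\Lambda+\Lambda/(2\kappa)\le a/4.$$

So this too is a full SQP step for some matrix satisfying B1. Moreover

$$f(\mathbf x^r)-f(\mathbf x^s)\ge\psi(-a)\ge(a-\tfrac14)/4\ge cp.$$

Hence (4) accepts $\alpha=1$, and the return is a penalty iteration.

Start at $\mathbf x^r$ and repeat the return, the moves and the residual iteration. Stage $J-1$ alone contains $M2^{J-1}\ge2^{J+1}$ moves, so (13) gives the stated dwell time. The gradient is nonzero at each of the finitely many points of the cycle. □

Theorems 5.1 and 6.1 together prove (1). We note two further properties of the cycle.

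- Replacing $f(\mathbf x)$ by $\eta^2f(\mathbf x/\eta)$ multiplies all directions by $\eta$ and changes no constant. So the lower bound persists if residual iterations are permitted only when $\|\mathbf d_k\|$ is below a fixed tolerance.
- Every rejected trial step increases $f$, so the same run occurs with any Armijo constant in $[0,c]$. Letting $c\to0$ in the theorem shows that no finite dwell time suffices if (4) is weakened to simple decrease.

The matrices of the cycle can also be made exact Hessians.

**Corollary 6.2 (Exact Hessians)** *Let (10) hold and let $\kappa\le\Lambda$. The run of Theorem 6.1 also occurs for a strongly convex $C^\infty$ objective $\tilde f$ with $L_{\tilde f}\le2\Lambda\beta_1$ and $\mathbf B_k=\nabla^2\tilde f(\mathbf x_k)$ for all $k$.*

**Proof:** The points of one period are distinct, because $f$ decreases strictly from $\mathbf x^r$ to $\mathbf x^e$. Surround them by disjoint balls of radius $\delta$ that contain no iterate or trial point other than their centres.

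Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(r)=\chi_0(\eta\ln(r/\delta))$ and $\chi(0)=1$, so that $|r\chi'|+|r^2\chi''|=O(\eta)$ as $\eta\to0$. In the ball around $\mathbf x_k$ define

$$\tilde f(\mathbf x)=f(\mathbf x)+\tfrac12\chi(\|\mathbf x-\mathbf x_k\|)\,\big\langle\mathbf x-\mathbf x_k,\,(\mathbf B_k-\nabla^2f(\mathbf x_k))(\mathbf x-\mathbf x_k)\big\rangle,$$

and let $\tilde f=f$ elsewhere. Values and gradients at the iterates and trial points are unchanged, and $\nabla^2\tilde f(\mathbf x_k)=\mathbf B_k$.

As $\delta,\eta\to0$, the difference between $\nabla^2\tilde f$ and $(1-\chi)\nabla^2f+\chi\mathbf B_k$ tends to zero uniformly. The eigenvalues of the latter matrix lie in $[2^{-J},1]$. So for small $\delta$ and $\eta$, those of $\nabla^2\tilde f$ lie in $[2^{-J-1},2]$. □

On $\tilde f$, Newton's method converges from every starting point if it uses only (4), and also if it uses only (5). This is the standard theory for strongly convex objectives [15]. The cycle is therefore caused by the switching.

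### 6.3 Nonconvex Problems

Without A3, even dwell times that grow arbitrarily fast do not force $\mathbf d_k\to\mathbf 0$.

**Theorem 6.2** *Let $f(x)=-5\cos x$, $\beta_1=1$, $\kappa\ge5$, $\Lambda\ge5$ and $c\le1/2$. For any integers $N_1,N_2,\dots$ there is a bounded run, satisfying B1, A1 and A2, that consists of penalty and residual iterations and has the following properties. Its $j$th residual iteration is immediately preceded by at least $N_j$ penalty iterations, and $|f'(x_k)|=5$ for infinitely many $k$.*

**Proof:** With $B=5$ the full step is $x\mapsto x-\sin x$. It satisfies (4), because $5$ is a Lipschitz constant of $f'$. This map is an increasing bijection of $[0,\pi]$. Let $\xi_0=\pi/2$ and let $\xi_{i+1}$ be the preimage of $\xi_i$. Then $\xi_i\uparrow\pi$, and $i$ penalty iterations lead from $\xi_i$ to $\pi/2$.

At $\pi/2$ take $B=5/(\pi/2+\xi_l)\in[1,5]$. The full step lands at $-\xi_l$. For all large $l$ we have $\sin^2\xi_l\le1/2$, so (5) accepts it. By symmetry the construction can be repeated indefinitely, with $l$ as large as required each time. □

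## 8 Conclusions

On convex programs, an SQP method can leave the $l_\infty$ strategy for single iterations without any safeguard, provided that it waits long enough in between. In the range (10), the worst-case wait is $\Lambda^{\Theta(\sqrt\kappa/c)}$. This is too long to be a practical substitute for a watchdog or a common merit function, and on nonconvex problems no wait is enough.

The upper bound assumes a fixed penalty parameter and the standard Armijo test. The lower bound uses a periodic switching schedule rather than the particular switching rule of [1], and its dimension grows with $\gamma^{-1}\ln\Lambda$. The exact constant in the exponent remains open, as does the sharp dwell time in fixed dimension or with a constant matrix $\mathbf B_k$.
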